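\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\p}{\mathbf{p}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Lp}{\mathbf{L}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\SetEndCharOfAlgoLine{}
\title{Testing cluster structure of graphs with about $\sqrt{n/k}$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded degree graph is $(k,\phi)$-clusterable if its vertices split into at most $k$ sets that each induce a subgraph of conductance at least $\phi$. For every $k$ and every $\mu\in(0,1]$, we distinguish such graphs from graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, where
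$\phi^*=\Omega(\mu\phi^2/\min\{k\log 2k,\log(k/\epsilon)\})$,
using $(n/k)^{1/2+\mu}\,\mathrm{poly}(1/\epsilon)/(\mu\phi^2)$ queries. For $k=2$ this removes the factor $\epsilon^2$ from the threshold of Silwal and Tidor. For general $k$, Chiplunkar et al.\ required $\phi^*=O(\mu\phi^2\epsilon^2/k^2)$ and $\mathrm{poly}(k)\,n^{1/2+O(\mu)}$ queries. We prove that $\Omega(\sqrt{n/k})$ queries are necessary, and that no tester with our query complexity can avoid the $\log k$ loss. We also show that $O(\epsilon^{-3})$ queries suffice when $\phi^*$ is below a small constant times $\epsilon$. For small $\epsilon$, this range contains both earlier thresholds.
\end{abstract}

\section{Introduction}

We work in the bounded degree model of Goldreich and Ron \cite{GR02}. Fix $d\ge3$. An algorithm is given $n$ and has access to a simple $n$ vertex graph $G=(V,E)$ of maximum degree at most $d$. A query $(v,i)$ reveals the $i$th neighbor of $v$, or the fact that there is none. The graph is \emph{$\epsilon$-far} from a property if it differs in more than $\epsilon dn$ edges from every graph of maximum degree at most $d$ with that property. Throughout, hidden constants depend only on $d$.

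The property we test was introduced by Czumaj, Peng, and Sohler \cite{CPS}. Let $e(X,Y)$ count the edges between disjoint sets $X$ and $Y$. The \emph{inner conductance} of $C\subseteq V$ is
\[
\phi(G[C])=\min_{X\subseteq C,\ 0<|X|\le|C|/2}\frac{e(X,C\setminus X)}{d|X|},
\]
and is $1$ if $|C|=1$. We call $G$ \emph{$(k,\phi)$-clusterable} if $V$ has a partition into at most $k$ sets of inner conductance at least $\phi$. As in \cite{CKKMP,ST}, the sizes of the sets and the edges between them are unrestricted. A tester with \emph{threshold} $\phi^*$ must accept these graphs and reject graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, in each case with probability at least $\frac23$. One wants a large threshold and few queries.

The case $k=1$ is expansion testing. Following \cite{GR00,CS}, Kale and Seshadhri \cite{KS} and Nachmias and Shapira \cite{NS} reached the threshold $\Omega(\mu\phi^2)$ with roughly $n^{1/2+\mu}$ queries. That threshold does not depend on $\epsilon$. For $k\ge2$, the thresholds of Czumaj et al.\ \cite{CPS}, Silwal and Tidor \cite{ST}, and Chiplunkar et al.\ \cite{CKKMP} all decay polynomially with $\epsilon$. The testers for general $k$ also pay a polynomial in $k$ in their query complexity.

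Our main result, Theorem \ref{thm:main}, improves the threshold and the query complexity together. In the table, query bounds omit factors polynomial in $1/\epsilon$, $1/\phi$, $1/\mu$ and $\log n$.
\begin{center}
\begin{tabular}{llll}
 & clusters & threshold & queries\\ \hline
\cite{CPS} & any $k$ & $c_k\,\phi^2\epsilon^4/\log n$ & $\mathrm{poly}(k)\,n^{1/2}$\\
\cite{ST} & $k=2$ & $\mu\phi^2\epsilon^2$ & $n^{1/2+O(\mu)}$\\
\cite{CKKMP} & any $k$ & $\mu\phi^2\epsilon^2/k^2$ & $\mathrm{poly}(k)\,n^{1/2+O(\mu)}$\\
this paper & any $k$ & $\mu\phi^2/\min\{k\log 2k,\log(k/\epsilon)\}$ & $(n/k)^{1/2+O(\mu)}$
\end{tabular}
\end{center}
For every fixed $k$, our threshold is $\Omega(\mu\phi^2)$, as in expansion testing. The query complexity depends on $n$ and $k$ only through $n/k$, so it falls as $k$ grows.

The dependence of the threshold on $\epsilon$ changes the nature of the problem. Theorem \ref{thm:easy} shows that every threshold below a small constant times $\epsilon$ can be reached with $O(\epsilon^{-3})$ queries. For small $\epsilon$ this covers the first three rows of the table. Once $\phi^*>16\epsilon$, however, $\Omega(\sqrt{n/k})$ queries are necessary (Theorem \ref{thm:lower1}). Theorem \ref{thm:lower2} shows that our $\log k$ loss is also necessary at our query complexity. We do not improve the quadratic dependence on $\phi$, and we do not claim that the $\log(1/\epsilon)$ term for large $k$ is needed.

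The testers of \cite{CKKMP,ST} examine a Gram matrix of random walk distributions, which needs at least $k$ starting vertices. We instead estimate the \emph{number} of small Laplacian eigenvalues from the diagonal of a polynomial in the walk matrix. The closest earlier work is that of Kapralov, Kochetkova, and Wrzos-Kaminska \cite{KKW}, who introduced polynomials with small coefficients into sublinear clustering. They assume that $G$ consists of $k$ expanders of size $\Theta(n/k)$ with outer conductance at most $\delta$. Under this promise they estimate $k$ within a factor $1+\delta^{\Omega(1)}$ in time about $(n/k)^{1/2}n^{O(\delta\phi^{-2}\log(1/\delta))}$, and they give a nearly matching lower bound. A tester has no such promise, and it needs an accuracy unrelated to the conductance gap. We obtain both by using a different polynomial and truncating its diagonal.

We also need to show that a graph far from clusterable has noticeably more than $k$ disjoint large sets with sparse boundary. For this we follow the plan of Oveis Gharan and Trevisan \cite{OT}, who find expanding cores and then attach the other vertices at the loss of a factor $k$ (see also \cite{SZZ}). To make the loss logarithmic, we adapt the confluent flow rounding of Chen et al.\ \cite{CKLRSV}.

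Section \ref{sec:alg} states the algorithm, \textbf{Cluster-Count}, and the main theorem. Sections \ref{sec:completeness} and \ref{sec:soundness} prove completeness and soundness. Section \ref{sec:range} treats small thresholds and lower bounds.

\subsection{Definitions}

We assume $1\le k\le n$, $0<\phi\le1$ and $0<\epsilon\le\frac12$. We write $\log$ for the base $2$ logarithm and set
\[
s=n/k,\qquad \Lambda=\min\{k\log(2k),\ \log(k/\epsilon)\}.
\]

\begin{definition}\normalfont
Let $\partial X$ be the set of edges between $X$ and $V\setminus X$. A set $X\subseteq V$, of any size, is \emph{$\rho$-sparse} if $|\partial X|\le\rho d|X|$.
\end{definition}

A union of disjoint $\rho$-sparse sets is $\rho$-sparse. The Laplacian $\Lp$ is the symmetric matrix with $\langle\f,\Lp\f\rangle=\frac1d\sum_{uv\in E}(\f(u)-\f(v))^2$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$. The lazy walk matrix $\M=\I-\frac12\Lp$ is stochastic, with eigenvalues in $[0,1]$. One step of the walk costs at most one query. We write $\p_v^t=\M^t\mathbf 1_v$ for the distribution after $t$ steps from $v$, so that $\norm{\p_v^t}^2=(\M^{2t})_{vv}$.

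\subsection{Preliminary Results}

We use $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm.

\begin{proposition}[Cheeger's inequality, see \cite{SJ}]\label{prop:cheeger}
If $G$ has at least two vertices, then $\phi(G)^2/2\le\lambda_2\le2\phi(G)$.
\end{proposition}

The next lemma is the usual collision estimate, which goes back to \cite{GR00}.

\begin{lemma}\label{lem:collision}
Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent samples from a distribution $\p$. The fraction of pairs $(i,j)$ with $X_i=Y_j$ has mean $\norm{\p}^2$ and variance at most $\norm{\p}^2/N^2+2\norm{\p}^3/N$.
\end{lemma}
\begin{proof}
Each of the $N^2$ indicators has mean $\norm\p^2$ and variance at most $\norm\p^2$. At most $2N^3$ ordered pairs of indicators share exactly one sample, and each such pair has covariance at most $\sum_x\p(x)^3\le\norm\p^3$. All other pairs are independent.
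\end{proof}

For an integer $m\ge1$, define the majority polynomial $q$ and its coefficients $a_j$ by
\[
q(y)=\sum_{i=m}^{2m}\binom{2m}{i}y^i(1-y)^{2m-i}=\sum_{j=m}^{2m}a_jy^j .
\]

\begin{lemma}\label{lem:poly}
We have $\sum_j|a_j|\le9^m$. For $y\in[0,1]$,
\[
y^m\le q(y)\le\min\{1,(4y)^m\}\qquad\text{and}\qquad 1-q(y)\le(4(1-y))^m .
\]
\end{lemma}
\begin{proof}
Expanding gives $\sum_j|a_j|\le\sum_i\binom{2m}i2^{2m-i}\le9^m$. The value $q(y)$ is the probability of at least $m$ successes in $2m$ independent trials with success probability $y$. The first $m$ trials all succeed with probability $y^m$. The remaining bounds are union bounds over the $\binom{2m}m\le4^m$ sets of $m$ trials.
\end{proof}

\section{Algorithm}\label{sec:alg}

Let $\A=q(\M^{2b})$, a symmetric matrix with eigenvalues in $[0,1]$. For our parameters, $\A$ nearly preserves eigenvectors with very small Laplacian eigenvalue and nearly annihilates those with eigenvalue at least $\phi^2/2$. Its trace therefore acts as a count of clusters. A few vertices may carry much of the trace, so we estimate the truncated quantity
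\[
T(G)=\frac1n\sum_{v\in V}\min\{s\A_{vv},H\},\qquad\text{where}\quad \A_{vv}=\sum_{j=m}^{2m}a_j\norm{\p_v^{bj}}^2 .
\]

\begin{algorithm}[ht]
\For{$R$ rounds}{
Choose a uniformly random vertex $v$.\;
\For{$j=m,\dots,2m$}{
Run two batches of $N$ independent lazy walks of length $bj$ from $v$.\;
Let $Z_j$ be $s$ times the fraction of the $N^2$ pairs of walks, one from each batch, that end at the same vertex.\;}
If $Z_m>2H$, record the score $H$. Otherwise record $\min\{\sum_ja_jZ_j,H\}$.\;}
Accept if the average score is at most $1+6\eta$, and reject otherwise.
\caption{$\textbf{Cluster-Count}(G,k,R,N,b,m,H,\eta)$}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $c>0$, depending only on $d$, with the following property. For $\mu\in(0,1]$, set
\[
K=8\ln(1000d),\quad \gamma=\frac{\epsilon^2}{100dK},\quad \eta=\frac{\gamma}{20},\quad H=\eta^{-4},\quad R=\left\lceil\frac{3H^2}{\eta^2}\right\rceil,\quad b=\left\lceil\frac{14}{\mu\phi^2}\right\rceil,
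\]
\[
m=\left\lceil\frac\mu5\ln s+\ln\frac1\eta\right\rceil,\quad \xi=\frac{\eta}{4\cdot9^mH},\quad N=\left\lceil\frac{30R(m+1)\sqrt s}{\xi^2}\right\rceil .
\]
Then, with probability at least $\frac23$ in each case,
\begin{enumerate}
\item \textbf{Cluster-Count} accepts if $G$ is $(k,\phi)$-clusterable;
\item \textbf{Cluster-Count} rejects if $G$ is $\epsilon$-far from $(k,\phi^*)$-clusterable for some $\phi^*\le c\mu\phi^2/\Lambda$.
\end{enumerate}
It makes at most $(n/k)^{1/2+\mu}\cdot\mathrm{poly}(1/\epsilon)/(\mu\phi^2)$ queries.
\end{theorem}

\section{Proof of Main Theorem}

We first check that the algorithm estimates $T(G)$ on every input.

\begin{lemma}\label{lem:estimate}
With probability at least $\frac23$, the average score is within $2\eta$ of $T(G)$. The number of queries is as stated in Theorem \ref{thm:main}.
\end{lemma}
\begin{proof}
Fix a round and its vertex $v$. Put $z_j=s\norm{\p_v^{bj}}^2$ and $Q=N/\sqrt s\ge1$. By Lemma \ref{lem:collision}, $Z_j$ has mean $z_j$ and variance at most
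\[
z_j/Q^2+2z_j^{3/2}/Q\le3\max\{1,z_j\}^2/Q .
\]
By Chebyshev's inequality and a union bound, with probability at least $\frac9{10}$ we have $|Z_j-z_j|\le\xi\max\{1,z_j\}$ for all $j$ in all rounds. Assume this holds.

If $Z_m>2H$ then $z_m>H$. Since $q(y)\ge y^m$, we have $s\A_{vv}\ge z_m$, so the score equals $\min\{s\A_{vv},H\}$. If $Z_m\le2H$ then $z_j\le z_m\le4H$ for all $j\ge m$. Hence $|\sum_ja_jZ_j-s\A_{vv}|\le9^m\cdot4H\xi=\eta$. In both cases the score is within $\eta$ of $\min\{s\A_{vv},H\}$.

The last quantity lies in $[0,H]$ and has mean $T(G)$ over the choice of $v$. Its average over the rounds is within $\eta$ of $T(G)$, except with probability $H^2/(4R\eta^2)\le\frac1{12}$. This proves the first claim.

There are at most $4R(m+1)Nbm\le\mathrm{poly}(1/\epsilon)\cdot b\,m^3\,81^m\sqrt s$ queries. Since $81<e^5$, we have $m^381^m=O(e^{5m})=O(s^\mu\eta^{-5})$.
\end{proof}

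\subsection{Completeness: accepting \texorpdfstring{$(k,\phi)$}{(k,phi)}-clusterable graphs}\label{sec:completeness}

The eigenvalue bound in the following proof is the one used in \cite{CKKMP}.

\begin{lemma}\label{lem:completeness}
If $G$ is $(k,\phi)$-clusterable, then $T(G)\le1+\eta$, and \textbf{Cluster-Count} accepts with probability at least $\frac23$.
\end{lemma}
\begin{proof}
Deleting the edges between clusters can only decrease the quadratic form of $\Lp$. Applying Proposition \ref{prop:cheeger} to each cluster, we see that at most $k$ eigenvalues of $\Lp$ are below $\phi^2/2$. Every other eigenvalue corresponds to an eigenvalue $y\le e^{-b\phi^2/2}\le e^{-7/\mu}$ of $\M^{2b}$. For these,
\[
q(y)\le(4y)^m\le e^{-5m/\mu}\le\eta/s .
\]
Thus $\operatorname{tr}\A\le k+n\eta/s=(1+\eta)k$, and $T(G)\le\operatorname{tr}\A/k\le1+\eta$. Now apply Lemma \ref{lem:estimate}.
\end{proof}

\subsection{Soundness: rejecting graphs \texorpdfstring{$\epsilon$}{epsilon}-far from \texorpdfstring{$(k,\phi^*)$}{(k,phi*)}-clusterable}\label{sec:soundness}

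In this section we set
\[
\rho=\frac1{64b}\ge\frac{\mu\phi^2}{960},\qquad \tau=\frac\rho2,\qquad\psi=\frac{\tau}{2\log(4k)} .
\]
A set is \emph{large} if it has at least $\gamma s$ vertices, and \emph{small} otherwise. Let $\kappa(S)$ be the maximum number of disjoint large $\rho$-sparse subsets of $S$, where sparsity is always measured in $G$. The argument has the following steps.
\begin{itemize}
\item Lemma \ref{lem:spectral} shows that $\kappa(V)\ge(1+\gamma)k$ leads to rejection. The remaining steps show that otherwise $G$ is close to clusterable.
\item Lemma \ref{lem:cores} finds fewer than $(1+\gamma)k$ expanding cores which, together with a negligible set, meet every nonempty $\tau$-sparse set.
\item Lemmas \ref{lem:extend}--\ref{lem:attach2} attach almost all other vertices to the cores. We give two methods, one for each term of $\Lambda$.
\item Lemma \ref{lem:soundness} discards the surplus clusters and repairs the graph with few edge changes.
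\end{itemize}

\begin{lemma}\label{lem:spectral}
If $\kappa(V)\ge(1+\gamma)k$, then $T(G)\ge1+12\eta$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_\ell$ be disjoint large $\rho$-sparse sets with $\ell\ge(1+\gamma)k$, and let $U$ be the span of their indicator vectors. A unit vector $\f=\sum_i f_i\mathbf 1_{S_i}$ satisfies $\norm\f_\infty^2\le1/(\gamma s)$ and
\[
\langle\f,\Lp\f\rangle\le\frac2d\sum_if_i^2|\partial S_i|\le2\rho .
\]
Hence $\langle\f,\M\f\rangle\ge1-\rho$.

We smooth $U$ by a short walk. Let $t$ be the least integer with $\theta:=(1-\rho)^{2t}\le\eta$, so that $\theta\ge\eta/2$. Put $\g=\M^t\f$. Jensen's inequality in the eigenbasis of $\M$ gives $\norm\g^2\ge\theta$. In particular, $U'=\M^tU$ has dimension $\ell$. Let $\Pi$ be the orthogonal projection onto $U'$. Since $\M$ is stochastic, $\norm\g_\infty\le\norm\f_\infty$, and therefore
\begin{equation}\label{eq:leverage}
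\Pi_{vv}=\max_{0\ne\g\in U'}\frac{\g(v)^2}{\norm\g^2}\le\frac2{\eta\gamma s}\qquad\text{for all }v .
\end{equation}
The component of $\g$ on eigenvalues of $\M$ below $(1-\rho)^2$ has squared norm at most $\theta^2\le\eta\norm\g^2$. Any other eigenvalue $\nu$ has $\nu^{2b}\ge1-4b\rho=\frac{15}{16}$, so $q(\nu^{2b})\ge1-4^{-m}\ge1-\eta$. Thus $\langle\g,\A\g\rangle\ge(1-\eta)^2\norm\g^2$ on $U'$, which gives
\begin{equation}\label{eq:mass}
\norm{\A^{1/2}\Pi}_F\ge(1-\eta)\sqrt\ell .
\end{equation}

Let $Y=\{v:s\A_{vv}>H\}$. If $|Y|\ge2n/H$, then $T(G)\ge2$ and we are done. Otherwise let $\D$ be the coordinate projection onto $Y$. By \eqref{eq:leverage}, $\norm{\D\Pi}_F^2\le4k/(H\eta\gamma)\le\eta^2\ell$. Together with \eqref{eq:mass}, this gives
\[
kT(G)\ge\sum_{v\notin Y}\A_{vv}=\norm{\A^{1/2}(\I-\D)}_F^2\ge\norm{\A^{1/2}(\I-\D)\Pi}_F^2\ge(1-2\eta)^2\ell .
\]
So $T(G)\ge(1-4\eta)(1+20\eta)\ge1+12\eta$.
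\end{proof}

In Lemmas \ref{lem:cores}--\ref{lem:attach2} we assume that $\kappa(V)<(1+\gamma)k$. In particular, $\kappa(V)<2k$.

\begin{definition}\normalfont
A \emph{core} is a large $\rho$-sparse set $B$ with $\phi(G[B])\ge\psi$ such that
\begin{equation}\label{eq:core}
e(X,V\setminus B)\le\rho d|X|+e(X,B\setminus X)\qquad\text{for all }X\subseteq B .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cores}
There is a partition $V=B_0\cup B_1\cup\dots\cup B_\ell\cup F$, in which $B_0$ and $F$ may be empty, such that
\begin{enumerate}
\item $B_1,\dots,B_\ell$ are cores and $\ell<(1+\gamma)k$;
\item $B_0$ is $\rho$-sparse and $|B_0|\le4\gamma n$;
\item $|\partial X|\ge\tau d|X|$ for all $X\subseteq F$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that every nonempty $\tau$-sparse set $S_0$ contains a nonempty $\rho$-sparse set that is either small or a core. Suppose we have a nonempty $(\tau+2i\psi)$-sparse set $S_i\subseteq S_0$ with $\tau+2i\psi\le\rho$ and $\kappa(S_i)<2k/2^i$. This holds for $i=0$.

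Choose a nonempty $B\subseteq S_i$ minimizing $\theta=|\partial B|/(d|B|)$. Then $\theta\le\tau+2i\psi\le\rho$. If $B$ is small we are done. Otherwise $\kappa(S_i)\ge1$, so $i+1<\log(4k)$ and $\tau+2(i+1)\psi\le\rho$. For every partition $B=X\cup Y$, the minimality of $\theta$ gives
\begin{equation}\label{eq:split}
|\partial X|=|\partial B|-|\partial Y|+2e(X,Y)\le\theta d|X|+2e(X,Y).
\end{equation}
This implies \eqref{eq:core}. So if $B$ is not a core, some partition has $e(X,Y)<\psi d\min\{|X|,|Y|\}$. By \eqref{eq:split}, both sides are then $(\tau+2(i+1)\psi)$-sparse. Since $\kappa(X)+\kappa(Y)\le\kappa(S_i)$, the side with smaller $\kappa$ can serve as $S_{i+1}$. The sets shrink strictly, so the claim follows.

Starting from $F=V$, use the claim to remove sets from $F$ until $F$ has no nonempty $\tau$-sparse subset. At most $\kappa(V)$ cores are removed. Let $B_0$ be the union of the small sets removed. Combine these greedily into unions with size in $[\gamma s,2\gamma s)$, leaving fewer than $\gamma s$ vertices over. The unions are large and $\rho$-sparse, so there are at most $2k-1$ of them. Hence $|B_0|\le4k\gamma s=4\gamma n$.
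\end{proof}

Fix this partition. The next lemma gives a condition under which an enlarged core still expands.

\begin{lemma}\label{lem:extend}
Let $B$ be a core, $B\subseteq P\subseteq V$, $\alpha\ge1$ and $\beta\ge0$. Suppose that every nonempty proper subset $X$ of $P$ satisfies
\begin{equation}\label{eq:extend}
\tau d|X\setminus B|\le\alpha\,e(X\cap B,V\setminus B)+\beta\,e(X,P\setminus X).
\end{equation}
Then $\phi(G[P])\ge\tau/(7\alpha\log(4k)+\beta)$.
\end{lemma}
\begin{proof}
Given a cut of $P$, let $X$ be a side with $|X\cap B|\le|B|/2$, and put $e_X=e(X,P\setminus X)$. Since $\phi(G[B])\ge\psi$, we have $\tau d|X\cap B|\le2\log(4k)e_X$. By \eqref{eq:core}, $e(X\cap B,V\setminus B)\le(4\log(4k)+1)e_X$. Substituting into \eqref{eq:extend} and adding the first bound gives $\tau d|X|\le(7\alpha\log(4k)+\beta)e_X$.
\end{proof}

Our first way to attach $F$ is the local optimality argument of \cite{OT}.

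\begin{lemma}\label{lem:attach1}
If $k\le1/\epsilon$, there are disjoint sets $P_1,\dots,P_\ell$ of inner conductance $\Omega(\rho/(k\log2k))$ that cover all but at most $\epsilon n/5$ vertices.
\end{lemma}
\begin{proof}
Among partitions $V=P_0\cup\dots\cup P_\ell$ with $B_i\subseteq P_i$, choose one with the fewest edges between parts. Moving a set $X'\subseteq P_i\cap F$ to another part $P_j$ cannot reduce this number, so $e(X',P_j)\le e(X',P_i\setminus X')$. As $\ell+1\le2k$,
\begin{equation}\label{eq:move}
\tau d|X'|\le|\partial X'|\le2k\,e(X',P_i\setminus X').
\end{equation}
For $i\ge1$, take $X'=X\setminus B_i$. This yields \eqref{eq:extend} with $\alpha=\beta=2k$, and Lemma \ref{lem:extend} bounds the conductance. For $i=0$, take $X'=P_0\setminus B_0$. This yields $|X'|\le2k|\partial B_0|/(\tau d)\le4k|B_0|$. Hence $|P_0|\le20k\gamma n\le\epsilon n/5$.
\end{proof}

The second way splits $F$ into small connected pieces. Call a vertex outside $F$ a \emph{port} if it has a neighbor in $F$. The three moves in the next proof come from Chen et al.\ \cite{CKLRSV}. We change their potential so that it bounds an exponential moment of the load on groups of ports.

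\begin{lemma}\label{lem:rounding}
Suppose the ports are partitioned into groups. Then $F$ can be partitioned into possibly empty sets $F_u$, one for each port $u$, such that every $G[F_u\cup\{u\}]$ is connected and
\[
\sum_Je^{w_J/4}\le\sum_J3^{|J|},\qquad\text{where}\quad w_J=\tau\sum_{u\in J}|F_u|
\]
and $J$ ranges over the groups.
\end{lemma}
\begin{proof}
By part 3 of Lemma \ref{lem:cores} and the max-flow min-cut theorem, there is an acyclic flow in which every vertex of $F$ emits $\tau$ units, the ports absorb all the flow, and each edge carries at most $1/d$. At most one unit leaves any vertex of $F$, and at most one unit enters any port. We record the flow as a digraph whose arcs carry positive flow.

Initially all $F_u$ are empty and all vertices of $F$ are \emph{free}. We maintain these invariants:
\begin{itemize}
\item Every arc goes from a free vertex to a free vertex or a port. The arcs between free vertices are edges of $G$ and contain no directed cycle.
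\item The outflow of a free vertex equals its inflow plus $\tau$, and is at most $1$.
\item If $(v,u)$ is an arc into a port, then $v$ has a neighbor in $F_u\cup\{u\}$.
\end{itemize}
The \emph{load} of a port $u$ is $\tau|F_u|$ plus its inflow, and $u$ is \emph{active} if some arc enters it. During the process, let $w_J$ be the total load of group $J$ and let $n_J$ be its number of active ports. Put $\Phi_J=2^{n_J}e^{w_J/4}$. Initially $\Phi_J\le(2e^{1/4})^{|J|}\le3^{|J|}$. While a free vertex remains, apply the first available move below.

\emph{Move 1.} Suppose the only arc leaving a free vertex $v$ goes to a port $u$. Put $v$ in $F_u$, delete this arc, and redirect the arcs entering $v$ to $u$, merging parallel arcs. No load changes.

\emph{Move 2.} Form an auxiliary digraph by adding the reverse of every arc that enters a port. Suppose it has a simple directed cycle of length at least $3$. Decrease the flow on the arcs that the cycle uses forwards, and increase it at the same rate on the arcs that it uses in reverse, until an arc vanishes. At each port of the cycle, one entering arc gains what another loses. At each free vertex of the cycle, either inflow and outflow fall equally, or one outgoing arc gains what another loses. So the invariants hold and no load changes.

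\emph{Move 3.} Suppose neither move applies. In the auxiliary digraph on the free vertices and active ports, every node has an outgoing arc. Take a strongly connected component that no arc leaves. Each of its arcs lies on a simple directed cycle, which must have length $2$. The component is therefore a tree whose edges join free vertices to ports and are directed both ways. It contains all arcs leaving its free vertices and all arcs entering its ports. Its free vertices have degree at least $2$, because Move 1 does not apply. A leaf is thus a port $u$ with a unique entering arc $(v,u)$, and $v$ has an arc to another port $u'$.

Let $x,x'\le1$ be the flows on $(v,u)$ and $(v,u')$, and let $J,J'$ be the groups of $u,u'$. If $J=J'$, shift all of $x'$ onto $(v,u)$, which changes no group load. If $J\ne J'$ and $\Phi_Je^{x'/4}\le\Phi_{J'}$, make the same shift. Then $\Phi_J+\Phi_{J'}$ changes by at most
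\[
(1-e^{-x'/4})(\Phi_Je^{x'/4}-\Phi_{J'})\le0 .
\]
In the remaining case, shift all of $x$ onto $(v,u')$. Now $u$ becomes inactive, so the change is at most
\[
-\tfrac12\Phi_J+(e^{1/4}-1)\Phi_{J'}\le\left(-\tfrac12+e^{1/4}(e^{1/4}-1)\right)\Phi_J<0 .
\]

No move activates a port, so $\sum_J\Phi_J$ never increases. Each move reduces the number of arcs. The process therefore ends with no free vertices, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:attach2}
There are disjoint sets $P_1,\dots,P_\ell$ of inner conductance $\Omega(\rho/\log(k/\epsilon))$ that cover all but at most $\epsilon n/5$ vertices.
\end{lemma}
\begin{proof}
Let $h=\lceil\log(1/\epsilon)\rceil\le1/\epsilon$. In each core, take a depth-first tour of a spanning tree and list the ports in order of first visit. Cut the list into consecutive groups of $h$ ports, the last of which may be shorter. The \emph{segment} of a group is the part of the tour between the first visits to its first and last ports. Each edge lies in at most two segments. Let each port in $B_0$ form its own group, and apply Lemma \ref{lem:rounding}.

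There are at most $\sum_{i\ge0}|\partial B_i|\le2\tau dn$ groups. Call $J$ \emph{overloaded} if $w_J>Kh$. In that case $w_J\le8e^{w_J/8}\le8e^{-Kh/8}e^{w_J/4}$. The number of vertices of $F$ assigned to overloaded groups is thus at most
\[
\tau^{-1}\cdot8e^{-Kh/8}\cdot3^h\cdot2\tau dn=16dn\left(\frac3{1000d}\right)^h\le\frac{\epsilon n}{10}.
\]
The set $B_0$ has at most $2\tau d|B_0|$ ports. Those that are not overloaded receive at most $2dKh|B_0|\le0.08\,\epsilon n$ vertices in total. For $i\ge1$, let $P_i$ consist of $B_i$ and the vertices assigned to its groups that are not overloaded. At most $0.18\,\epsilon n+|B_0|\le\epsilon n/5$ vertices are left uncovered.

We now verify \eqref{eq:extend} for $B=B_i$ and $P=P_i$. Let $X$ be a nonempty proper subset of $P$. Since $G[P]$ is connected, $e_X=e(X,P\setminus X)\ge1$. We count the groups to which a vertex of $X\setminus B$ is assigned.

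At most one such group is short. At most $e(X\cap B,V\setminus B)/h$ full groups have all their ports in $X$. For any other group $J$, its segment and the graphs $G[F_u\cup\{u\}]$ with $u\in J$ form a connected subgraph of $G[P]$ that meets both $X$ and $P\setminus X$. This subgraph contains an edge of the cut, and each edge is used by at most two groups. So there are at most $2e_X$ groups of this last kind.

Every group we counted has $w_J\le Kh$. Hence
\[
\tau|X\setminus B|\le K\,e(X\cap B,V\setminus B)+3Kh\,e_X .
\]
Lemma \ref{lem:extend} with $\alpha=Kd$ and $\beta=3Kdh$ finishes the proof.
\end{proof}

The last step inserts leftover vertices into edges, a repair also used by Peng and Shen \cite{PS}.

\begin{lemma}\label{lem:soundness}
Let $c$ be small enough in terms of $d$. If $G$ is $\epsilon$-far from $(k,\phi^*)$-clusterable with $\phi^*\le c\mu\phi^2/\Lambda$, then \textbf{Cluster-Count} rejects with probability at least $\frac23$.
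\end{lemma}
\begin{proof}
By Lemmas \ref{lem:estimate} and \ref{lem:spectral}, it suffices to rule out $\kappa(V)<(1+\gamma)k$. Suppose that this inequality holds. If $k\log(2k)\le\log(k/\epsilon)$, then $k\le2^k\le1/\epsilon$ and we use Lemma \ref{lem:attach1}. Otherwise we use Lemma \ref{lem:attach2}. Either way we obtain $\ell<(1+\gamma)k$ clusters of inner conductance at least some $\psi'=\Omega(\rho/\Lambda)$, where we may take $\psi'\le1$.

If $\ell>k$, keep only the $k$ largest clusters. This loses at most $(\ell-k)n/\ell\le\gamma n$ vertices. The set $W$ of uncovered vertices then has $|W|\le\epsilon n/4\le n/8$.

Delete all edges that meet $W$. Then place each $w\in W$ in a cluster in one of two ways. Either subdivide an edge inside a cluster with $w$, or join $w$ to a one-vertex cluster, first deleting an edge at that vertex if its degree is $d$. Use each original edge and each one-vertex cluster at most once. A cluster $P$ is connected, so it has room for at least $|P|/2$ new vertices, and all of $W$ fits. Degrees stay at most $d$, and at most $(d+3)|W|\le\epsilon dn$ edges change.

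A one-vertex cluster that grows has conductance $1/d$. For any other cluster $P$, consider a cut of the enlarged cluster with $e'$ edges, and let $X$ be a side with $|X\cap P|\le|P|/2$. Each original edge from $X\cap P$ to $P\setminus X$ contributes a cut edge, so $e'\ge\psi'd|X\cap P|$. At most $d|X\cap P|$ new vertices of $X$ are adjacent to $X\cap P$, and each of the others is incident to its own cut edge. Thus
\[
d|X|\le d(d+1)|X\cap P|+de'\le(2d+1)e'/\psi' .
\]
The modified graph is $(k,\psi'/(2d+1))$-clusterable. Since $\psi'=\Omega(\mu\phi^2/\Lambda)$, this contradicts the hypothesis when $c$ is small.
\end{proof}

Theorem \ref{thm:main} follows from Lemmas \ref{lem:estimate}, \ref{lem:completeness} and \ref{lem:soundness}.

\section{Dependence on the Threshold}\label{sec:range}

\subsection{Small thresholds: counting components}

\begin{theorem}\label{thm:easy}
There is $c'>0$, depending only on $d$, such that for all $k$ and $\phi>0$ there is a tester with threshold $c'\epsilon$ that makes $O(\epsilon^{-3})$ queries.
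\end{theorem}
\begin{proof}
Let $\delta=\epsilon/100$ and let $\ell$ be the number of components of $G$. We estimate $\ell$ as in Chazelle, Rubinfeld, and Trevisan \cite{CRT}. Sample $O(\delta^{-2})$ vertices. Give each the value $1/x$ if a search shows that its component has size $x\le2/\delta$, and $0$ otherwise. The mean value is within $\delta/2$ of $\ell/n$. So with probability at least $\frac23$ we learn $\ell$ to within $\delta n$. Accept if the estimate is at most $k+\delta n$.

Clusterable graphs have $\ell\le k$. It remains to show that if $\ell\le k+2\delta n$, then at most $\epsilon dn$ changes make $G$ $(k,\Omega(\epsilon))$-clusterable.

Put $h=\lceil1/\delta\rceil$, and let $U$ be the union of the components with at least $h$ vertices. If $\ell>k$, add further components as needed until $U$ contains at least $\ell-k+1$ components, noting that $\ell-k+1\le4\delta n$. Our clusters are $U$, if nonempty, and the components outside $U$. There are at most $k$ of them, and those outside $U$ have conductance at least $1/(dh)$.

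Split each component with at least $h$ vertices into connected pieces of size between $h$ and $(d+1)h$. To do so, repeatedly cut a minimal rooted subtree with at least $h$ vertices off a spanning tree, and merge the final remainder into an adjacent piece. Let each smaller component of $U$ be a single piece. There are at most $5\delta n$ pieces.

Take a graph of maximum degree $3$ on the set of pieces whose edge expansion is at least an absolute constant $\alpha>0$. Such graphs exist in every size. Fix a spanning tree of each piece. A tree on $x$ vertices leaves $dx-2(x-1)\ge3$ units of degree unused. We can therefore realize the expander edges between the pieces so that they and the trees form a graph $\Sigma$ of maximum degree at most $d$. Insert the missing edges of $\Sigma$ into $G$, deleting edges outside $\Sigma$ where the degree bound requires it. This takes at most $3\cdot\frac32\cdot5\delta n\le\epsilon dn$ changes.

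Consider a cut of $U$ crossed by $e'$ edges of $\Sigma$. It splits at most $e'$ pieces. Let $X$ be a side containing no more whole pieces than the other, say $a$ of them. Each expander edge leaving these $a$ pieces crosses the cut or ends in a split piece, so $\alpha a\le4e'$. Hence $|X|\le(d+1)h(a+e')=O(e'/\epsilon)$, and $U$ has inner conductance $\Omega(\epsilon)$.
\end{proof}

\subsection{Larger thresholds: lower bounds}

Both lower bounds hide structure in a lift of a random regular graph, as in \cite{CKKMP}. Lifts with labels in $\mathbb F_2^D$ also appear in \cite{PS}.

Let $\Gamma$ be a uniformly random simple $d$-regular graph on an even number $n_0$ of vertices, with randomly ordered neighbor lists. For $z:E(\Gamma)\to\mathbb F_2^D$, the lift $\Gamma_z$ has vertex set $V(\Gamma)\times\mathbb F_2^D$ and joins $(u,x)$ to $(v,x+z_{uv})$ for each $uv\in E(\Gamma)$. We present it to the algorithm after renaming $(u,x)$ as $(u,x+y_u)$, with independent uniform $y_u$.

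We use two published facts. With probability $1-o(1)$, the second adjacency eigenvalue of $\Gamma$ is at most $2\sqrt{d-1}+0.01$ \cite{Friedman}. For $D=1$, every $d$-regular graph has a labeling for which all new adjacency eigenvalues of the lift are at most $2\sqrt{d-1}$ \cite{MSS}. By Proposition \ref{prop:cheeger}, both $\Gamma$ and this lift have conductance at least $\frac1{40}$ with probability $1-o(1)$.

\begin{lemma}\label{lem:lift}
Let $z,z'$ be labelings that may depend on $\Gamma$. For an algorithm making $Q$ queries, the acceptance probabilities on $\Gamma_z$ and $\Gamma_{z'}$ differ by $O(Q^2/n_0)$.
\end{lemma}
\begin{proof}
A query to $\Gamma_z$ is answered by revealing one edge $uv$ of $\Gamma$ and the value $z_{uv}+y_u+y_v$. Given $\Gamma$, these values are independent and uniform on any forest. Until the revealed edges contain a cycle, both executions can thus be coupled with one in which all values are independent and uniform.

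We bound the chance of a cycle in that execution using the configuration model. We may assume $Q\le n_0$. A new edge ends at one of the at most $2Q$ vertices already seen with probability $O(Q/n_0)$. So a cycle appears with probability $O(Q^2/n_0)$. Conditioning on a simple graph multiplies this by $O(1)$.
\end{proof}

The first bound is the testing analogue of the lower bound for counting clusters in \cite{KKW}.

\begin{theorem}\label{thm:lower1}
Let $s=n/k$ be a sufficiently large multiple of $4$, let $\phi\le\frac1{40}$, and let $\phi^*>16\epsilon$. Every tester with threshold $\phi^*$ makes $\Omega(\sqrt{n/k})$ queries.
\end{theorem}
\begin{proof}
Take $n_0=s/2$ and $D=1$. With probability $1-o(1)$, the union of $k$ copies of the expanding lift is $(k,\phi)$-clusterable. By Lemma \ref{lem:lift}, telling it from $k$ copies of the lift with $z=0$ takes $\Omega(\sqrt s)$ queries. The latter graph consists of $2k$ blocks of size $s/2$ with no edges between them.

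Suppose we modify it to be $(k,\phi^*)$-clusterable. Clusters of size at least $3s/4$ cover at least $n/4$ vertices. If $C$ is such a cluster and $B$ is a block, then $|C\setminus B|\ge|C\cap B|/2$. So at least $\phi^*d|C\cap B|/2$ new edges join $C\cap B$ to $C\setminus B$. Summing over $B$ and $C$ counts each edge at most twice, so at least $\phi^*dn/16>\epsilon dn$ edges were added.
\end{proof}

The second bound uses the sparse coordinate cuts of the hypercube. Hypercube-like graphs are a known source of logarithmic losses in expander decompositions \cite{MS}.

\begin{theorem}\label{thm:lower2}
There are constants $C_0$ and $D_0$, depending only on $d$, such that the following holds. Let $D\ge D_0$, let $2^{D+1}$ divide $n$, and let $2^D\le k\le n/2^{D+3}$. For $\phi\le\frac1{40}$ and $\epsilon\le1/D$, every tester with threshold at least $C_0/D$ makes $\Omega(\sqrt{n/2^D})$ queries.
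\end{theorem}
\begin{proof}
Take $n_0=n/2^D\ge2^D$. The lift with $z=0$ consists of $2^D\le k$ copies of $\Gamma$, so it is $(k,\phi)$-clusterable with probability $1-o(1)$. Let $G$ be the lift in which each edge label is an independent uniformly random standard basis vector. Put $r=\lfloor D/(8(4d)^4)\rfloor$ and $L=8r$. By Lemma \ref{lem:lift}, it suffices to show that with probability at least $0.99$, $G$ is $(1/D)$-far from $(k,100/r)$-clusterable.

Call $x$ the \emph{position} of the vertex $(u,x)$, and compare positions by Hamming distance. A vertex is \emph{bad} if it starts a path of length $L$ whose two end positions are within distance $L/2$. Such a path projects to one of at most $d^L$ non-backtracking walks from $u$ in $\Gamma$. By the cycle estimate in Lemma \ref{lem:lift}, none of these walks repeats an edge, except with probability $O(d^{2L}/n_0)=O(2^{-D/2})$.

Along a walk with distinct edges, each step decreases the distance from the initial position with conditional probability at most $L/D$. Ending within distance $L/2$ needs at least $L/4$ such steps. This has probability at most $2^L(L/D)^{L/4}\le(2d)^{-L}$. The expected fraction of bad vertices is therefore at most $2^{-L}+O(2^{-D/2})\le1/(100D)$. With probability at least $0.99$ there are at most $n/D$ bad vertices, and we assume so.

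Suppose that at most $dn/D$ changes turn $G$ into a $(k,100/r)$-clusterable graph. Clusters of size at least $s/2$ cover at least $n/2$ vertices. By averaging, one such cluster $C$, containing $a$ new edges and $a'$ bad vertices, has
\[
a+da'\le4d|C|/D .
\]
Let $x^*$ be the coordinatewise majority position in $C$. Each coordinate defines a cut of $C$, and each edge of $G[C]$ crosses exactly one of these cuts. Summing the conductance bound over the coordinates gives
\[
\frac{100d}{r}\sum_{(u,x)\in C}\operatorname{dist}(x,x^*)\le\frac{d|C|}2+Da\le5d|C| .
\]
So at least $\frac{19}{20}$ of $C$ lies within distance $r$ of $x^*$. Choose $r'\in\{r,\dots,2r-1\}$ such that at most $d|C|/(2r)$ edges of $G[C]$ join distance $r'$ to distance $r'+1$. Let $C'$ consist of the vertices of $C$ within distance $r'$ of $x^*$ that are not bad. Then $|C'|\ge|C|/2$.

Any two positions in $C'$ are within distance $4r=L/2$, so $G[C']$ has no path of length $L$. Its components thus have at most $d^L\le2^D\le|C|/4$ vertices. Some union $X$ of these components has $|C|/4\le|X|\le|C|/2$. In the modified graph, the number of edges from $X$ to $C\setminus X$ is at most
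\[
a+da'+\frac{d|C|}{2r}\le\frac{5d|C|}r<\frac{100}{r}\,d|X| ,
\]
which is a contradiction.
\end{proof}

For example, let $n$ be a large power of $4$, and take $k=\sqrt n$, $D=\lfloor\frac1{10}\log n\rfloor$, $\epsilon=1/D$, $\phi=\frac1{40}$ and $\mu=\frac1{10}$. Theorem \ref{thm:main} reaches a threshold $\Omega(1/\log k)$ with $n^{0.3+o(1)}$ queries. By Theorem \ref{thm:lower2}, raising that threshold by a large enough constant factor requires $\Omega(n^{0.45})$ queries. Hence the factor $\log k$ in Theorem \ref{thm:main} cannot be replaced by $o(\log k)$.

\end{document}
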